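# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR THE INVERSE ECCENTRIC VERTEX PROBLEM ON NETWORKS OF BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse eccentric vertex problem asks for a cheapest change of the edge lengths of an undirected network, within given bounds, after which a vertex $t$ is a furthest vertex from a vertex $s$. Published algorithms for sum-type penalties cover only trees and cycles. We give a quasi-polynomial time approximation scheme for all networks of bounded, or even polylogarithmic, treewidth. It applies to the weighted sum-type Hamming distance and to the weighted $l_p$ norm for each fixed integer $p\ge1$. Lengths are encoded in binary, may be both increased and decreased, and the solution satisfies every constraint exactly. We also prove two limits, valid for the unweighted Hamming distance and $l_1$ norm unless P = NP. There is no fully polynomial approximation scheme on planar networks of treewidth three, and for no fixed $\eta>0$ is there a polynomial-time $2^{(\log n)^{1-\eta}}$-approximation on bipartite networks.

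**Key words:** *eccentricity, inverse problem, Hamming distance, treewidth, approximation scheme*

**Mathematics Subject Classification:** *90C27, 05C85, 68W25, 90C60*

## 1 Introduction

Let $G(V,E,\mathbf c)$ be a connected undirected network with $n$ vertices, $m\ge2$ edges and nonnegative lengths $\mathbf c$, and let $d_{\mathbf c}$ be its shortest path distance. Given an origin $s$ and a destination $t\neq s$, the inverse eccentric vertex problem is

$$\begin{array}{lll}\min & \sum_{e\in E} f_e(\hat c_e)\\ \text{s.t.} & d_{\hat{\mathbf c}}(s,v)\le d_{\hat{\mathbf c}}(s,t) & \forall v\in V,\\ & \max\{0,c_e-l_e\}\le \hat c_e\le c_e+u_e & \forall e\in E.\end{array}\tag{1.1}$$

We consider the penalties

$$f_e(c_e)=0,\qquad f_e(\hat c_e)=w_e+w'_e|\hat c_e-c_e|^p\quad\text{for }\hat c_e\ne c_e,\tag{1.2}$$

where $p\ge1$ is a fixed integer. All data are nonnegative integers written in binary, and $L$ denotes the input length. Formula (1.2) covers:

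(I) the weighted sum-type Hamming distance ($\mathbf w'=0$);

(II) the weighted $l_p$ norm ($\mathbf w=0$), since taking the $p$th root only improves an approximation ratio;

(III) a fixed charge combined with a variable cost.

Nguyen and Chassein [21] introduced the problem under the $l_1$ norm. They solved it on trees and cycles and proved it NP-hard on cactus networks. Tayyebi and Aman [22] solved the weighted $l_1$ and $l_\infty$ cases on trees. They proved that the Hamming case is NP-hard even on paths, and asked for algorithms on further classes of networks. Since exact optimization is hard on such simple networks, the remaining question is where near-optimal solutions can be found. We know of no published approximation guarantee for (1.1).

Our main result, Theorem 6.3, is a deterministic algorithm that, for $0<\varepsilon\le 1$, finds a feasible solution of (1.1)–(1.2) within a factor $1+\varepsilon$ of the optimum in time

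$$\exp\!\big(O(\mathrm{tw}^{12}\,\varepsilon^{-2}\log^{8}(L/\varepsilon))\big),\tag{1.3}$$

where $\mathrm{tw}$ is the treewidth of $G$. This is quasi-polynomial when $\mathrm{tw}$ and $1/\varepsilon$ are polylogarithmic in $L$. The scheme cannot be made fully polynomial even for treewidth three, unless P = NP. Under the Exponential Time Hypothesis, some positive power of $\mathrm{tw}$ must appear in the exponent.

Neither of the usual rounding methods gives this result. Rounding the lengths leaves $t$ only approximately furthest. Rounding the penalties does not suffice, because the Hamming case with unit weights is already NP-hard for treewidth three. Our method is to spend a small extra amount to create slack in the constraints, and then to round distances within that slack. The central fact is an alternative that holds at every scale $\delta$: either slack $\delta$ can be bought cheaply, or the distance in question is within a polynomial multiple of $\delta$ of a number from a short, computable list. At the scale where slack stops being cheap, both conclusions are available together.

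The result also applies when each vertex has its own prescribed distance interval. For instance, a road planner may need some zones to be close to a hospital and others to be far enough away. Corollary 6.4 gives the same scheme for this problem, which contains the reverse center location problem and the minimum-cost length-bounded cut problem.

Section 2 discusses earlier work and Section 3 sets up the tools. Sections 4 and 5 prove the two rounding results, and Section 6 derives the algorithm. Section 7 proves the lower bounds, and Section 8 lists open questions.

## 2 Literature review

Inverse network optimization goes back to Burton and Toint [6]; see [1, 13] for the general theory. Cai, Yang and Zhang [7] showed that an easy location problem can have an NP-hard inverse. Closely related to (1.1) are the reverse center location problem [23], which bounds distances from one vertex from above, and the single-source inverse shortest path lengths problem [8], which prescribes them. Both are NP-hard, as is the length-bounded cut problem [2].

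Dynamic programming over distance labels is a standard tool for small treewidth. It solves the length-bounded cut problem in time depending on the numerical length bound [11, 16]. Kolman [16] also approximated the vertex version within a factor equal to the width of a given decomposition, and asked for better approximations of the edge version. Marathe et al. [20] combined pseudopolynomial dynamic programs with scaling for diameter-constrained trees. Katsikarelis, Lampis and Paschos [15], following Lampis [18], rounded distance labels along a balanced decomposition and so relaxed the distance bound by a factor $1+\varepsilon$. We use their type of dynamic program, but relax no constraint. Bérczi et al. [4] showed that repairing a system of difference constraints with large numbers stays NP-hard for bounded pathwidth.

The general idea of giving up a little objective value to absorb rounding errors in exact constraints is familiar from multidimensional knapsack [12] and unsplittable flow on a line [3]. Here the constraints range over exponentially many paths, and lengthening some edges determines which others may be shortened. Lemmas 4.1 and 5.1 are the new ingredients that handle this.

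## 3 Plans, arrival times and clusters

Assume that $1/\varepsilon$ is a positive integer. Paths are simple and have a direction. We first treat a discrete form of (1.1), in which each edge $e$ comes with integers

$$0\le a_e(K)\le\dots\le a_e(0)\le b_e(0)\le\dots\le b_e(K)\le W,$$

where $K\ge1/\varepsilon$ and $W\ge1$. A *plan* is a vector $x\in\{0,\dots,K\}^E$. We write $x(X)=\sum_{e\in X}x_e$ and call $x(E)$ the *cost*. The plan is *feasible* if some lengths $\hat c_e\in[a_e(x_e),b_e(x_e)]$ make $t$ a furthest vertex from $s$. Put $N=mK\lceil\log_2 (2W)\rceil$.

**Arrival times.** Give each edge a travel time $a_e\ge0$ and each vertex a release time $r(v)$. For a path $Q=(v_0,\dots,v_j)$ started at time $\tau$, put

$$\tau_0=\tau,\qquad \tau_i=\max\{r(v_i),\ \tau_{i-1}+a_{v_{i-1}v_i}\},\qquad \operatorname{arr}(Q,\tau)=\tau_j.$$

This value is nondecreasing in $\tau$, $r$ and $a$, and

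$$\operatorname{arr}(Q,\tau+g)\le\operatorname{arr}(Q,\tau)+g\qquad(g\ge0).\tag{3.1}$$

Fix an origin and a starting time, and let $\pi(v)$ be the earliest arrival time at $v$. Walks arrive no earlier than the best path. We have $\pi(v)\le\max\{r(v),\pi(u)+a_{uv}\}$ for every edge $uv$. Dijkstra's algorithm computes $\pi$ together with an *arrival tree*, in which equality holds whenever $u$ is the parent of $v$ (cf. [10]).

**Lemma 3.1.** *Let $0\le \mathbf a\le \mathbf b$. Some $\hat{\mathbf c}$ with $\mathbf a\le\hat{\mathbf c}\le\mathbf b$ makes $t$ a furthest vertex from $s$ if and only if there is $\rho:V\to\mathbb R$ such that*

*(a) $\rho(t)=0$ and $|\rho(u)-\rho(v)|\le b_{uv}$ for every edge $uv$;*

*(b) with travel times $\mathbf a$ and release times $\rho$, starting from $s$ at time $\rho(s)$, all earliest arrival times are at most $0$.*

*In this case $\rho=-d_{\mathbf b}(\cdot,t)$ works, and $\hat{\mathbf c}$ can be found in polynomial time.*

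*Proof.* Necessity: Take $\rho(v)=d_{\hat{\mathbf c}}(s,v)-d_{\hat{\mathbf c}}(s,t)\le0$. It satisfies (a), and a $\hat{\mathbf c}$-shortest path reaches $v$ at time $\rho(v)$.

Sufficiency: We have $\pi\ge\rho$. For every edge $uv$, in either direction,

$$\pi(v)\le\max\{\rho(u)+b_{uv},\ \pi(u)+a_{uv}\}\le\pi(u)+b_{uv}.$$

So $\hat c_{uv}=\max\{a_{uv},|\pi(u)-\pi(v)|\}$ lies in $[a_{uv},b_{uv}]$. Every path from $s$ to $v$ has $\hat{\mathbf c}$-length at least $\pi(v)-\pi(s)$, with equality in the arrival tree. Since $\pi(t)\ge0\ge\pi(v)$, the vertex $t$ is furthest.

Finally, $-d_{\mathbf b}(\cdot,t)$ is the least function satisfying (a), and lowering $\rho$ preserves (b). □

**Clusters.** A tree decomposition of width $O(\mathrm{tw})$ can be found in time $2^{O(\mathrm{tw})}n$ [17]. It can be made binary and of depth $O(\log n)$, with width still $O(\mathrm{tw})$ [5]. Assign every edge to a bag containing its ends. Merge the edges of each bag along a balanced binary tree, and then merge these sets along the decomposition.

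The result is a binary tree of edge sets, called *clusters*, with $h=O(\log m)$ levels. The root is $E$, the leaves are single edges, and every other cluster is the disjoint union of its two children. Let $V(X)$ be the set of ends of edges in $X$.

The *boundary* $\partial X$ of a leaf consists of both ends. The boundary of a nonleaf cluster consists of the vertices of $V(X)$ that equal $s$ or $t$ or meet an edge outside $X$. Apart from $s$ and $t$, each boundary lies in one bag. So the largest boundary size $\omega$ satisfies $2\le\omega=O(\mathrm{tw})$.

For a cluster $X$ with children $X',X''$, put $S(X)=\partial X'\cup\partial X''$. The definitions give $|S(X)|\le2\omega$ and

$$\partial X\subseteq S(X),\qquad S(X)\cap V(Y)\subseteq\partial Y\quad\text{for clusters }Y\subsetneq X\text{ or }Y\cap X=\emptyset.\tag{3.2}$$

A *passage* of a cluster $Y$ is a path in $Y$ with at least one edge that meets $\partial Y$ exactly in its two ends. Take a path in a nonleaf cluster $X$ with both ends in $S(X)$, and cut it at every vertex of $S(X)$. This *splits* it into at most $2\omega$ passages of the children of $X$. In particular, every passage of a nonleaf cluster can be split.

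We use the constants

$$\gamma=\frac{\varepsilon}{8\omega h},\qquad H=2\omega\Big(1+\frac{2\omega^2h}{\gamma}\Big),\qquad J=2\omega h(H+1)=O(\omega^5h^3/\varepsilon).$$

One initial split followed by at most $2\omega^2h/\gamma$ further splits gives at most $H$ pieces.

**Sweeps.** Both rounding proofs follow the same procedure, a *sweep* of a nonleaf cluster $R$. Initially some vertices of $\partial R$ are *pinned*. We visit the nonleaf clusters $X\subseteq R$ level by level from the top, and pin the unpinned vertices of $S(X)$ one at a time. At the end all of $V(R)$ is pinned. By (3.2), while $X$ is visited, the set $F$ of pinned vertices in $V(X)$ satisfies

$$F\subseteq S(X),\qquad\text{and}\qquad \partial X\subseteq F\ \text{ unless }X=R.\tag{3.3}$$

Each pinning will change the plan only in $X$, and will multiply $x(X)$ by at most $1+\gamma$. Clusters on one level are disjoint, so a sweep multiplies $x(R)$ by at most

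$$(1+\gamma)^{2\omega h}\le e^{\varepsilon/4}<2.\tag{3.4}$$

The value of a newly pinned vertex will be derived from the value of at most one vertex of $F$. Any chain of such derivations has length at most $2\omega h$. Sweeps are used only in the analysis.

An *offset* is an integer $i2^j$ with $0\le i\le2Hn$ and $1\le 2^j\le4nW$. There are $N^{O(1)}$ offsets. In Sections 3–5, powers of two are at least $1$.

**Lemma 3.2.** *Let $\delta\le4nW$ be a power of two, and let $T,\zeta$ be integers with $0\le\zeta-T\le Hn\delta$. Then $\zeta-\lfloor\delta/2\rfloor\le T+o\le\zeta$ for some offset $o$.*

*Proof.* If $\delta=1$, take $o=\zeta-T$. Otherwise round $\zeta-T$ down to a multiple of $\delta/2$. □

**Dynamic programming.** A pair $(x,\rho)$, consisting of a plan on a cluster $R$ and a function $\rho:V(R)\to\mathbb Z$, is *admissible* if $|\rho(u)-\rho(v)|\le b_e(x_e)$ for all $e=uv\in R$.

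A *schedule* with origin $p$ and starting time $\tau$ is an admissible pair together with labels $\pi:V(R)\to\mathbb Z\cup\{\infty\}$ such that:

- $\pi(p)=\tau$, and $\pi(v)\ge\rho(v)$ for $v\ne p$;
- the vertices with finite labels are the vertices of a tree in $R$ rooted at $p$, and $\pi(v)\ge\pi(u)+a_{uv}(x_{uv})$ whenever $u$ is the parent of $v$.

With travel times $a(x)$ and release times $\rho$, the tree path reaches $v$ by time $\pi(v)$.

**Lemma 3.3.** *Suppose that each vertex has a list of at most $Z$ allowed values of $\rho(v)$, respectively of $(\rho(v),\pi(v))$. A cheapest admissible pair, respectively schedule, respecting the lists can be found, if one exists, with $(ZN)^{O(\omega)}$ operations.*

*Proof.* Give each vertex an additional rank in $\{0,\dots,n-1\}$. The tree condition holds exactly when, for some ranks, every $v\ne p$ with a finite label is *supported* by an edge $uv$. This means that $u$ has smaller rank and $\pi(v)\ge\pi(u)+a_{uv}(x_{uv})$.

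For a cluster $X\subseteq R$, fix the values and ranks on $\partial X$ and the subset of $\partial X$ supported within $X$. Store the least cost of an extension to $X$ that meets all conditions on its edges and its nonboundary vertices. At a leaf, try all $x_e$. At any other cluster, enumerate the data on $S(X)$ and combine the tables of the children. At $R$, check the boundary vertices too. For admissible pairs, omit $\pi$, ranks and support. □

It remains to construct short lists that contain a near-optimal solution.

## 4 Rounding the release times

Let $Y$ be a cluster, let $p,q\in\partial Y$ be distinct and joined by a path in $Y$, and let $\kappa\in\{0,\dots,mK\}$. We shall compute an integer $M=M(Y,p,q,\kappa)$, called a *reference distance*, with two properties.

**(M1)** Every admissible pair $(x,\rho)$ on $Y$ with $x(Y)\le\kappa$ has $\rho(p)-\rho(q)\le M$.

**(M2)** Some admissible pair $(y,\tilde\rho)$ on $Y$ with $y(Y)\le2\kappa$ has $\tilde\rho(p)-\tilde\rho(q)\ge M$.

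For a leaf $\{e\}$, take $M=b_e(\min\{\kappa,K\})$. Now let $R$ be a nonleaf cluster, and suppose that the reference distances of its proper subclusters are known.

**Lemma 4.1.** *Let $X\subseteq R$ be a nonleaf cluster and let $(x,\rho)$ be admissible on $X$. Let $F\subseteq S(X)$, and let $z\in S(X)\setminus F$ be joined to $F$ in $X$. There is an admissible pair $(x',\rho')$ on $X$ with*

$$x'\ge x,\qquad x'(X)\le(1+\gamma)x(X),\qquad\rho'\le\rho,\qquad\rho'|_F=\rho|_F,$$

*such that $\rho'(z)=\rho(u)-M_1-\dots-M_j+o$. Here $u\in F$ is joined to $z$ in $X$, $j\le H$, the $M_i$ are reference distances of proper subclusters of $X$, and $o$ is an offset.*

*Proof.* Put $k=x(X)$. For a power of two $\delta$, replace each edge $e$ of $X$ by two opposite arcs. Give the arc $(v,v')$ the capacity

$$\min\{i\in\mathbb Z_{\ge0}:\ x_e+i\le K,\ \ b_e(x_e+i)\ge\rho(v)-\rho(v')+\delta\},$$

where $\min\emptyset=\infty$.

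Call $\delta$ *cheap* if some $U\subseteq V(X)\setminus F$ containing $z$ has entering capacity at most $\gamma k$. In that case we may add these capacities to $x$ and lower $\rho$ on $U$ by any integer between $0$ and $\delta$. The pair stays admissible.

If $\delta>2W$, all capacities are infinite and $\delta$ is not cheap. From now on let $\delta\le4W$ be the least power of two that is not cheap.

*Part 1: A large flow.* By the max-flow min-cut theorem, there is an integral acyclic flow of value $\beta=\lfloor\gamma k\rfloor+1$ from $F$ to $z$. Decompose it into $\beta$ paths, allowing repetitions. No edge is used in both directions. Every used arc $(v,v')$ has positive capacity, so

$$b_e(x_e)<\rho(v)-\rho(v')+\delta.\tag{4.1}$$

For $Y\subsetneq X$, call a passage of $Y$ from $p$ to $q$ *heavy* if more than $2x(Y)$ of the flow paths contain some passage of $Y$ from $p$ to $q$. Otherwise call it *light*.

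*Part 2: Heavy passages.* Consider a passage of $Y$ from $p$ to $q$ on a flow path. We claim that if it is heavy, or if $Y$ is a leaf, then $M=M(Y,p,q,x(Y))$ satisfies

$$0\le M-(\rho(p)-\rho(q))\le n\delta.\tag{4.2}$$

The left inequality is (M1). For a leaf, the right one follows from (4.1).

For a heavy passage, take $(y,\tilde\rho)$ from (M2). Call an arc $(v,v')$ of an edge $e\in Y$ *blocked* if $b_e(y_e)\ge\rho(v)-\rho(v')+\delta$. Such an arc has capacity at most $y_e$. Thus at most $y(Y)\le2x(Y)$ flow paths use a blocked arc, and some passage $Q$ of $Y$ from $p$ to $q$ has none. Hence

$$M\le\tilde\rho(p)-\tilde\rho(q)\le\sum_{e\in Q}b_e(y_e)\le\rho(p)-\rho(q)+n\delta.$$

*Part 3: Light passages.* A path contains at most one passage for each triple $(Y,p,q)$. So the total number of light passages on all flow paths is at most

$$\sum_{Y\subsetneq X}2\omega^2x(Y)\le2\omega^2hk.$$

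Since $\beta>\gamma k$, some flow path has at most $2\omega^2h/\gamma$ of them. Let $u\in F$ be its first vertex. Split this path, and keep splitting every piece that is a light passage of a nonleaf cluster. We end with $j\le H$ pieces, all satisfying (4.2). Summation gives

$$0\le\rho(z)-T\le Hn\delta,\qquad\text{where }T=\rho(u)-M_1-\dots-M_j.$$

By Lemma 3.2, it suffices to lower $\rho(z)$ by an amount between $0$ and $\lfloor\delta/2\rfloor$. If $\delta=1$, no change is needed. Otherwise $\delta/2$ is cheap, and its set $U$ gives the required pair. □

Let $C(R)$ be the set of sums of at most $J$ terms, each of which is an offset or the negative of a reference distance of a proper subcluster of $R$. Then $0\in C(R)$ and $|C(R)|\le N^{O(J)}$.

**Lemma 4.2.** *Let $(x,\rho)$ be admissible on $R$, with $\rho(p)=0$ for some $p\in\partial R$. There is an admissible pair $(x',\rho')$ with $x'\ge x$ and $x'(R)\le e^{\varepsilon/4}x(R)$ such that $\rho'(p)=0$, all values of $\rho'$ lie in $C(R)$, and $\rho'\le\rho$ on the component of $R$ containing $p$.*

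*Proof.* Sweep $R$, starting with $p$ pinned. Pin vertices of the other components without any change.

A vertex $z\in S(X)$ in the component of $p$ is joined in $X$ to a pinned vertex, because a path from $z$ to $p$ either stays in $X$ or meets $\partial X$ before leaving it. Apply Lemma 4.1 and pin $z$. By (3.3), every edge of $R$ at a vertex whose value changes belongs to $X$, so the pair stays admissible on $R$.

Each final value on the component of $p$ arises from $0$ by at most $2\omega h$ derivations with at most $H+1$ terms each. It therefore lies in $C(R)$. Finally set $\rho'=0$ on the other components. The cost bound is (3.4). □

Define $M(R,p,q,\kappa)$ as the largest value of $-\rho(q)$ over admissible pairs on $R$ with cost at most $2\kappa$, values in $C(R)$ and $\rho(p)=0$. The zero pair is among them, and (M2) is immediate. To check (M1), subtract a constant from the given $\rho$ so that $\rho(p)=0$, and apply Lemma 4.2.

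The maximum is computed by applying Lemma 3.3 once for each value of $\rho(q)$. Working upwards from the leaves, we obtain the following result.

**Theorem 4.3.** *Reference distances for all clusters, and the set $C=C(E)$ of size $N^{O(J)}$, can be computed with $N^{O(\omega J)}$ operations.*

## 5 Rounding the arrival times

In this section all admissible pairs, including those in schedules, take their values in $C$. Arrival times *under* $(x,\rho)$ use travel times $a(x)$ and release times $\rho$.

Let $Y$ be a cluster, let $p,q\in\partial Y$ be distinct, and let $\sigma\in C^{\partial Y}$, $\kappa\in\{0,\dots,mK\}$ and $\tau\in\mathbb Z$. We shall define a *reference time* $A=A(Y,p,q,\sigma,\kappa,\tau)\in\mathbb Z\cup\{\infty\}$ with two properties.

**(A1)** Under every admissible pair $(x,\rho)$ on $Y$ with $\rho|_{\partial Y}=\sigma$ and $x(Y)\le\kappa$, every passage $Q$ from $p$ to $q$ has $\operatorname{arr}(Q,\tau)\ge A$.

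**(A2)** If $Y$ is not a leaf and $A$ is finite, then under some admissible pair $(y,\tilde\rho)$ on $Y$ with $\tilde\rho|_{\partial Y}=\sigma$ and $y(Y)\le2\kappa$, some passage $Q$ from $p$ to $q$ has $\operatorname{arr}(Q,\tau)\le A$.

For a leaf $\{e\}$, take $A=\max\{\sigma(q),\ \tau+a_e(\min\{\kappa,K\})\}$. Now let $R$ be a nonleaf cluster, and suppose that the reference times of its proper subclusters are defined. Fix an origin $p\in\partial R$ and a starting time $\tau$.

A *state* consists of an admissible pair $(x,\rho)$ on $R$, a set of pinned vertices containing $p$, and release times $r:V(R)\to\mathbb Z\cup\{\infty\}$. Let $\pi$ denote the earliest arrival times in $R$ for travel times $a(x)$ and release times $r$. We require that:

- $r(p)=\tau$, $r\ge\rho$ at the other pinned vertices, and $r=\rho$ at unpinned vertices;
- $\pi=r$ at all pinned vertices.

Thus pinning a vertex means agreeing to wait there until a fixed time.

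For a nonleaf cluster $X\subseteq R$, an *improvement in $X$* replaces $(x,\rho)$ by an admissible pair $(x',\rho')$ with

$$x'\ge x,\qquad \rho'\le\rho,\qquad x'(X)\le(1+\gamma)x(X).$$

It may change $x$ only on $X$ and $\rho$ only on $V(X)\setminus S(X)$. Release times of pinned vertices are kept. An improvement delays no arrival, and leaving the pair unchanged counts as an improvement.

**Lemma 5.1.** *Consider a state and a nonleaf cluster $X\subseteq R$ satisfying (3.3). Let $z\in S(X)\setminus F$ have $\pi(z)<\infty$. After an improvement in $X$, the vertex $z$ can be pinned so that the result is a state and no earliest arrival time exceeds its original value.*

*The new value $r(z)$ arises from an element of $C\cup r(F)$ by applying at most $H$ maps $T\mapsto A(Y,\cdot,\cdot,\cdot,\cdot,T)$ with $Y\subsetneq X$, and then adding an offset.*

*Proof.* Put $k=x(X)$. Let $P$ be the part of the arrival tree path from $p$ to $z$ that begins at its last pinned vertex. By (3.3), $P$ lies in $X$ and has both ends in $S(X)$.

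Call a power of two $\delta$ *cheap* if, after some improvement in $X$, the vertex $z$ can be reached by time $\pi(z)-\delta$. Let $\delta\le2nW$ be the least power of two that is not cheap or exceeds $nW$. We shall find $T$, arising from $C\cup r(F)$ by at most $H$ of the stated maps, such that

$$0\le\pi(z)-T\le Hn\delta.\tag{5.1}$$

If $\delta>nW$, take $T=r(u)$ for the last vertex $u$ of $P$ with $\pi(u)=r(u)$. There is no waiting after $u$, so $0\le\pi(z)-T\le nW$. In Parts 1 and 2 we may therefore assume that $\delta$ is not cheap.

*Part 1: Construction of $T$.* Let $u_0$ be the last vertex of $P$ with $\pi(u_0)-r(u_0)<\delta$. It exists because the first vertex is pinned. Split $P$, and keep splitting every piece that is a passage of a nonleaf cluster $Y$ and either has $2x(Y)>\gamma k$ or has $u_0$ as an interior vertex.

Each level has at most $2/\gamma$ clusters $Y\subsetneq X$ with $2x(Y)>\gamma k$, and $P$ contains at most $\omega$ passages of each. The vertex $u_0$ causes at most one split per level. So there are at most $h(2\omega/\gamma+1)\le2\omega^2h/\gamma$ further splits, and at most $H$ pieces.

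Let $Q_1,\dots,Q_j$ be the pieces after $u_0$, where $Q_i$ is a passage of $Y_i$ from $u_{i-1}$ to $u_i$ and $u_j=z$. We allow $j=0$. Define

$$T_0=r(u_0),\qquad T_i=A\big(Y_i,u_{i-1},u_i,\rho|_{\partial Y_i},x(Y_i),T_{i-1}\big),\qquad g_i=\pi(u_i)-T_i.$$

Then $0\le g_0<\delta$. All vertices of $P$ after $u_0$ are unpinned, so $\pi(u_i)=\operatorname{arr}(Q_i,\pi(u_{i-1}))$ under $(x,\rho)$. By monotonicity, (A1) and induction, every $T_i$ is finite and $g_i\ge0$.

*Part 2: We show that $g_i<g_{i-1}+\delta$.* If $Y_i$ is a leaf, then $T_i=\operatorname{arr}(Q_i,T_{i-1})$, and (3.1) gives $g_i\le g_{i-1}$.

Otherwise $2x(Y_i)\le\gamma k$. Suppose that $g_i\ge g_{i-1}+\delta$, and take $(y,\tilde\rho)$ and $Q$ from (A2). On $Y_i$, replace $x$ by $\max\{x,y\}$ and $\rho$ by $\min\{\rho,\tilde\rho\}$. Both $\rho$ and $\tilde\rho$ are admissible for the larger plan, and hence so is their minimum. Values on $\partial Y_i$ do not change, and the cost rises by at most $2x(Y_i)$. By (3.2), this is an improvement in $X$.

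The vertex $u_{i-1}$ can still be reached by time $T_{i-1}+g_{i-1}$. By (3.2) and (3.3), the interior vertices of $Q$ are unpinned, and so is $u_i$. Following $Q$ and using (3.1), we reach $u_i$ by time

$$T_i+g_{i-1}\le\pi(u_i)-\delta.$$

Continue along $P$. Every later vertex $v$ has $r(v)\le\pi(v)-\delta$, by the choice of $u_0$. So there was no waiting at $v$ originally, and its release time does not prevent an arrival $\delta$ earlier. We reach $z$ by time $\pi(z)-\delta$, which contradicts the assumption that $\delta$ is not cheap.

It follows that $g_j<(H+1)\delta\le Hn\delta$, and $T=T_j$ satisfies (5.1).

*Part 3: Pinning.* Lemma 3.2 gives $\zeta=T+o$ with $\pi(z)-\lfloor\delta/2\rfloor\le\zeta\le\pi(z)$. If $\delta>1$, apply an improvement witnessing that $\delta/2$ is cheap. If $\delta=1$, keep the pair. In both cases some path now reaches $z$ by time $\zeta$, and in particular $\zeta\ge\rho(z)$. Pin $z$ with $r(z)=\zeta$. That path then arrives at exactly $\zeta$.

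Every new release time is at most the original value of $\pi$, and no travel time has increased. Induction along the original arrival tree shows that no earliest arrival time has increased. Previously pinned vertices therefore still satisfy $\pi=r$. □

Let $D(R,\tau)$ be the set of integers obtained from an element of $C\cup\{\tau\}$ by at most $J$ operations. Each operation adds an offset or applies a map $T\mapsto A(Y,\cdot,\cdot,\cdot,\cdot,T)$ with $Y\subsetneq R$, and infinite results are discarded. There are $N^{O(1)}|C|^\omega=N^{O(\omega J)}$ possible operations. So there is a bound

$$Z=N^{O(\omega J^2)}$$

on both $|D(R,\tau)|$ and the number of reference times needed to list this set.

**Lemma 5.2.** *Let $(x,\rho)$ be admissible on $R$ and let $I\subseteq\partial R\setminus\{p\}$. Let $\pi$ be the earliest arrival times under $(x,\rho)$ along paths that avoid $I$, starting from $p$ at time $\tau$. There is a schedule $(x',\rho',\pi')$ with this origin and starting time such that*

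$$x'(R)\le e^{\varepsilon/4}x(R),\qquad\rho'|_{\partial R}=\rho|_{\partial R},\qquad\pi'\le\pi,\qquad\pi'|_I=\infty,$$

*and all finite values of $\pi'$ lie in $D(R,\tau)$.*

*Proof.* Pin $p$ with release time $\tau$, and pin the vertices of $I$ with release time $\infty$. This is a state. Sweep $R$, pinning unreachable vertices with release time $\infty$ and all others by Lemma 5.1. By (3.2), the values of $\rho$ on $\partial R$ never change.

The final earliest arrival times and their arrival tree form a schedule. All vertices are pinned, so each finite label arises from $C\cup\{\tau\}$ by at most $2\omega h(H+1)=J$ operations. The cost bound is (3.4). □

Put $I=\partial R\setminus\{p,q\}$. Define $A(R,p,q,\sigma,\kappa,\tau)$ as the least $\pi(q)$ over schedules on $R$ with origin $p$ and starting time $\tau$ that have cost at most $2\kappa$, satisfy $\rho|_{\partial R}=\sigma$ and $\pi|_I=\infty$, and have all finite labels in $D(R,\tau)$. If there is no such schedule, put $A=\infty$.

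When $A$ is finite, the tree path from $p$ to $q$ avoids $I$ and is therefore a passage. This proves (A2). Every passage from $p$ to $q$ avoids $I$, so Lemma 5.2 and (3.4) give (A1). This completes the recursive definition.

**Theorem 5.3.** *Any reference time, and any set $D(R,\tau)$, can be computed with $Z^{O(h+\omega)}$ operations.*

*Proof.* One evaluation makes at most $Z$ recursive calls on proper subclusters. By Lemma 3.3, it then needs $Z^{O(\omega)}$ further operations. The recursion has depth at most $h$. □

All numbers in Sections 4 and 5 have bit length $N^{O(1)}$, because each of the at most $h$ levels of either recursion combines at most $J$ results from lower levels.

## 6 Inverse eccentric vertex problem on networks of bounded treewidth

The two rounding results lead to the following algorithm for plans.

**Algorithm 6.1.**

**Input:** A network with vertices $s,t$, the numbers $a_e(j),b_e(j)$, and $\varepsilon$.

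**Step 1:** Construct the clusters, the reference distances and the set $C$.

**Step 2:** For every $\tau\in C$, construct $D(E,\tau)$. By Lemma 3.3, find a cheapest schedule on $E$ with origin $s$ and starting time $\tau$ such that

$$\rho(s)=\tau,\quad\rho(t)=0,\quad\rho(V)\subseteq C,\quad\pi(V)\subseteq D(E,\tau)\cap(-\infty,0].$$

**Output:** The plan of the cheapest schedule found. If none was found, report that no feasible plan exists.

**Lemma 6.2.** *Any plan returned by Algorithm 6.1 is feasible. If a feasible plan exists, the algorithm returns one of cost at most $1+\varepsilon$ times the minimum. Its running time is $\exp(O(\mathrm{tw}^{12}\varepsilon^{-2}\log^8N))$.*

*Proof.* A schedule found in Step 2 satisfies conditions (a) and (b) of Lemma 3.1, so its plan is feasible.

Let $x$ be an optimal plan. The integer function $\rho=-d_{b(x)}(\cdot,t)$ satisfies (a) and (b). Apply Lemma 4.2 with $R=E$ and $p=t$. Since $G$ is connected, this gives $x'\ge x$ and $\rho'\le\rho$ with values in $C$. So (a) and (b) still hold.

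Now apply Lemma 5.2 with $p=s$, $\tau=\rho'(s)$ and $I=\emptyset$. As $s,t\in\partial E$, the resulting schedule is a candidate in Step 2. Its cost is at most $e^{\varepsilon/2}x(E)\le(1+\varepsilon)x(E)$.

By Theorems 4.3 and 5.3, the logarithm of the running time is

$$O\big((h+\omega)\,\omega J^2\log N\big)=O(\omega^{12}h^7\varepsilon^{-2}\log N).\qquad\square$$

**Theorem 6.3.** *Given an instance of (1.1) with penalties (1.2), and $0<\varepsilon\le1$, a deterministic algorithm either correctly reports infeasibility or finds a feasible solution whose objective value is at most $1+\varepsilon$ times the optimum. Its running time is*

$$\exp\!\big(O(\mathrm{tw}^{12}\varepsilon^{-2}\log^8(L/\varepsilon))\big).$$

*Proof.* Feasibility is decided by Lemma 3.1. Suppose that the instance is feasible, and let $z^*$ be its optimal value. It is attained, since the objective is lower semicontinuous on a compact feasible set.

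Apply Lemma 3.1 again, with the full interval for edges having $w_e=w'_e=0$ and the interval $\{c_e\}$ for all others. If the test succeeds, it gives a solution of value zero.

If it fails, then by integrality some earliest arrival time for $\rho=-d_{\mathbf b}(\cdot,t)$ is at least $1$. Widening the intervals by less than $1/(2n)$ on each side lowers every release time, and the total travel time of every path, by less than $1/2$. So the test would still fail. Hence every feasible solution changes some penalized edge by at least $1/(2n)$, and

$$(2n)^{-p}\le z^*\le2^{O(L)}.$$

We try $O(L)$ values $B=2^i$, $i\in\mathbb Z$, and keep the best solution obtained. One of these values satisfies $z^*\le B\le2z^*$, and we analyze that run.

Put $K=3m/\varepsilon$ and $\lambda=B/K$. The sublevel sets of $f_e$ within the bounds of $e$ are closed intervals containing $c_e$. For $j=0,\dots,K$, compute by bisection rational numbers of polynomial length with

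$$\{f_e\le j\lambda\}\subseteq[a_e(j),b_e(j)]\subseteq\{f_e\le(j+1)\lambda\}.$$

These intervals are nested. After multiplication by a common denominator, they form an input for Algorithm 6.1 with $N=(L/\varepsilon)^{O(1)}$.

An optimal $\hat{\mathbf c}$ gives the feasible plan $x_e=\lceil f_e(\hat c_e)/\lambda\rceil\le K$, of cost at most $z^*/\lambda+m$. Lemma 3.1 converts the returned plan $x'$ into feasible lengths. Their penalty is at most

$$\lambda(x'(E)+m)\le(1+\varepsilon)z^*+3m\lambda\le(1+3\varepsilon)z^*.$$

Running the algorithm with $1/\lceil3/\varepsilon\rceil$ in place of $\varepsilon$ completes the proof. □

**Corollary 6.4.** *Theorem 6.3 remains true if the eccentricity constraints of (1.1) are replaced by $\alpha_v\le d_{\hat{\mathbf c}}(s,v)\le\beta_v$ for all $v\in V$, where $\alpha_v,\beta_v$ are given integers.*

*Proof.* Let $\Lambda=2n\max\{1,\max_e(c_e+u_e)\}$. We may assume that $0\le\alpha_v\le\beta_v\le\Lambda/2$ and $\alpha_s=\beta_s=0$. Add a new destination $t$, joined to each $v$ by an edge of fixed length $\Lambda-\alpha_v$. Attach to each $v$ a pendant edge of fixed length $\Lambda-\beta_v$. The treewidth grows by at most one, and distances between old vertices do not change.

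Write $d(v)=d_{\hat{\mathbf c}}(s,v)$. Then $t$ is furthest from $s$ exactly when

$$\min_{v\in V}(d(v)-\alpha_v)\ \ge\ \max_{v\in V}(d(v)-\beta_v).$$

The term $v=s$ shows that the left side is at most $0$ and the right side is at least $0$. So the inequality holds exactly when both sides vanish, that is, when all the prescribed bounds hold. □

Upper bounds alone give the reverse center location problem [23], and equalities give the single-source problem of [8], both on undirected networks. One lower bound $\alpha$, with Hamming penalties, $l_e=0$ and $u_e=\alpha$, gives the minimum-cost length-bounded edge cut problem with arbitrary lengths. For the edge version raised by Kolman [16], this yields ratio $1+\varepsilon$ up to polylogarithmic treewidth, in quasi-polynomial time.

## 7 Limits of approximation

Both theorems of this section hold for the Hamming distance and for the $l_1$ norm, with unit weights. An edge is *fixed* if $l_e=u_e=0$. The first reduction follows the pattern known for two-dimensional knapsack [19]. It starts from the following NP-complete problem [14].

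**Partition problem:**

**Instance:** Positive integers $g_1,\dots,g_k$ with sum $2S$.

**Question:** Does some subfamily have sum $S$?

**Theorem 7.1.** *Unless P = NP, the problem (1.1) has no fully polynomial approximation scheme, even on planar networks of treewidth at most three.*

*Proof.* Put $\Omega=3S$, $\Gamma=4S(k+1)$ and $\Lambda=2\Omega(k+1)$. Construct the following network.

- There are two *lanes* $s=p^j_0,p^j_1,\dots,p^j_k$, for $j=1,2$, whose edges have length $2\Omega$.
- For $1\le i\le k$, lane $j$ has a further vertex $q^j_i$, joined to $p^j_i$ by an edge of length $\Omega$. It is joined to $p^j_{i-1}$ by a *switch* of length $\Omega+\Gamma-g_i$.
- A vertex $v_i$ is joined to $q^1_i$ and $q^2_i$ by edges of length $\Omega$.
- Each $v_i$ has a pendant edge of length $\Lambda-2\Omega i$, and each $p^j_k$ has one of length $\Lambda-2\Omega k+S$.
- The destination $t$ is attached only to $s$, by an edge of length $\Lambda$.

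Each switch may be shortened by at most $\Gamma$, and no other change is allowed.

The network is planar. For a decomposition of width three, use in order, for $i=1,\dots,k$, the bags

$$\{p^1_{i-1},q^1_i,p^1_i,p^2_{i-1}\},\quad\{q^1_i,p^1_i,p^2_{i-1},q^2_i\},\quad\{p^1_i,p^2_{i-1},q^2_i,p^2_i\}.$$

Attach $\{q^1_i,q^2_i,v_i\}$ to the middle bag, and add bags for the pendant edges.

All nonpendant vertices are within distance $\Lambda$ of $s$. So feasibility means

$$d_{\hat{\mathbf c}}(s,v_i)\le2\Omega i\quad(1\le i\le k),\qquad d_{\hat{\mathbf c}}(s,p^j_k)\le2\Omega k-S\quad(j=1,2).\tag{7.1}$$

Given a partition, assign its two parts to the two lanes and shorten the corresponding $k$ switches by $\Gamma$. Then (7.1) holds, with Hamming cost $k$ and $l_1$ cost $k\Gamma$.

Conversely, take any feasible solution. Give $p^j_i$ and $v_i$ the height $2\Omega i$, and give $q^j_i$ the height $2\Omega i-\Omega$. The length of a path from $s$ among these vertices is the sum of three quantities: the height of its end, twice its total descent, and a term $\Gamma-\Delta-g_i$ for each switch it uses, where $\Delta$ is the shortening of that switch.

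The switch terms total at least $-4S$, while any descent adds at least $6S$. So a path witnessing (7.1) never descends, and hence stays in one lane. The numbers $\Gamma-\Delta\ge0$ on it then total at most $2S$.

Call a switch *open* if $\Delta\ge\Gamma-2S$. Witnessing paths use only open switches. By (7.1), each index $i$ has an open switch, and in each lane the open switches have $\sum g_i\ge S$. If exactly $k$ switches are open, they give a partition.

For a no-instance, the Hamming cost is therefore at least $k+1$, and the $l_1$ cost is at least $(k+1)(\Gamma-2S)=(k+\frac12)\Gamma$. A fully polynomial scheme with $\varepsilon=1/(3k)$ would decide Partition in polynomial time. □

For general networks we use a theorem of Dinur and Safra [9]. Consider a monotone formula that is a conjunction of *clauses*, each a disjunction of *terms*, each a conjunction of variables. For every fixed $\eta>0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{(\log\ell)^{1-\eta}}$, where $\ell$ is the size of the formula.

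**Theorem 7.2.** *For every fixed $\eta>0$, it is NP-hard to approximate (1.1) within $2^{(\log n)^{1-\eta}}$, even on bipartite networks with initial lengths in $\{1,2,3,4\}$ and bounds in $\{0,1\}$.*

*Proof.* Let the formula have $k$ clauses and optimum $\mu\ge1$, and assume that every variable occurs. Besides $s$ and $t$, create a vertex for every clause and every term, and $k$ copies of every variable.

- Join $s$ to $t$ by a fixed edge of length $4$.
- Join $s$ to each term by an edge of length $2$ that may be lowered to $1$.
- Join each term to its clause by a fixed edge of length $3$, and to all copies of its variables by fixed edges of length $1$.
- Join each copy to $t$ by an edge of length $1$ that may be raised to $2$.

The terms together with $t$ form one side of a bipartition.

Given an optimal assignment, raise the edges from $t$ to all copies of true variables. For each clause, lower the edge from $s$ to one satisfied term. Every $s$–$t$ path with three edges now has length at least $4$, and any path with more edges has length at least $5$. All vertices are within distance $4$ of $s$. The solution is thus feasible and costs at most $k\mu+k\le2k\mu$.

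Conversely, in a feasible solution every clause is within distance $d_{\hat{\mathbf c}}(s,t)\le4$ of $s$. This forces the edge from $s$ to one of its terms to have length $1$, and it forces $d_{\hat{\mathbf c}}(s,t)=4$. So the edges from $t$ to all copies of the variables of that term have length $2$. The variables whose $k$ edges to $t$ all have length $2$ therefore satisfy the formula, and the cost is at least $k\mu$.

The optimum lies in $[k\mu,2k\mu]$, and the network has polynomial size. Applying the theorem of Dinur and Safra with a smaller $\eta$ proves the claim. □

**Corollary 7.3.** *Assume the Exponential Time Hypothesis, so that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. Then there is $\eta>0$ such that no algorithm with running time $\exp(\mathrm{tw}^{\eta}(\log L)^{O(1)})$ approximates (1.1) within a constant factor.*

*Proof.* The reduction behind Theorem 7.2 maps a formula with $\nu$ variables to an instance with $\mathrm{tw}\le L\le\nu^{d}$, for some constant $d$. Take $\eta=1/(2d)$. □

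## 8 Conclusion and further research

We have shown that the inverse eccentric vertex problem, under the weighted sum-type Hamming distance and the weighted $l_p$ norms with fixed integer $p$, has a quasi-polynomial approximation scheme with exact feasibility on networks of polylogarithmic treewidth. The same holds for prescribed intervals on the distances from one origin. Unless P = NP, there is no fully polynomial scheme for treewidth three, and no polynomial-time constant-factor approximation on general networks.

The exponents in (1.3) have not been optimized, and the algorithm is not practical in this form. We do not know whether polynomial time is possible for fixed treewidth and fixed $\varepsilon$. The approximability of the problem on planar networks of unbounded treewidth also remains open.
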